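\documentclass{article}
\usepackage{amsthm, amsmath, amssymb, enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\top}

\title{A short proof of the non-minimaxity of\\ debiased shrinkage estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean of $X\sim \mathcal{N}_p(\theta,I)$ is to be estimated under quadratic loss.
A debiased shrinkage estimator pulls $X$ towards the origin inside a ball
and leaves it unchanged outside.
By an asymptotic analysis of the risk, Maruyama and Takemura proved that such an
estimator is not minimax if its shrinkage factor is sufficiently regular.
We obtain their theorem in a few lines by integrating the risk difference over $\theta$.
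The only tool is Fubini's theorem, and the regularity conditions are not needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that we observe $X\sim\mathcal{N}_p(\theta,I_p)$, $p\geq 1$, and judge an
estimator $\hat{\theta}(X)$ of $\theta\in\RR^p$ by its quadratic risk
\begin{equation*}
 R(\theta,\hat{\theta})=\EE\bigl[\|\hat{\theta}(X)-\theta\|^2\bigr].
\end{equation*}
The risk of $X$ itself is identically $p$, so an estimator whose risk exceeds $p$
at some point cannot be minimax.
For $p\geq 3$, it has been known since \citet{Stein-1956} that $X$ can be improved
within the class
\begin{equation}\label{eq:class}
 \hat{\theta}_\phi(X)=\left(1-\frac{\phi(\|X\|^2)}{\|X\|^2}\right)X,
\end{equation}
the standard example being the choice $\phi\equiv p-2$ of \citet{James-Stein-1961}.
Throughout, all functions are measurable and $\hat{\theta}_\phi(0)=0$.

\citet{MT-2023} asked whether minimaxity can be retained when the shrinkage is
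switched off for large $\|X\|^2$. They call $\hat{\theta}_\phi$ a debiased shrinkage
estimator if
\begin{enumerate}[label=\textbf{DS.\arabic*}, leftmargin=*]
\item\label{ds1} $\phi$ has a bounded weak derivative $\phi'$;
\item\label{ds2} there is an $a>0$ such that $0<\phi(w)\leq w$ for $0<w<a$,
while $\phi(w)=0$ for $w\geq a$.
\end{enumerate}
Their main result, Theorem 4.1 of that paper, states that an estimator satisfying
\ref{ds1} and \ref{ds2} fails to be minimax in each of two cases:
\begin{enumerate}[label=\textbf{Case \arabic*}, leftmargin=*]
\item\label{ca1} $\limsup_{w\nearrow a}\phi'(w)<0$;
\item\label{ca2} $\phi'(w)\to 0$ as $w\nearrow a$ and, for some $\gamma>1$,
the ratio $(a-w)\phi'(w)/\phi(w)$ stays in $(-\gamma,-1/\gamma)$ on a left
neighborhood of $a$.
\end{enumerate}
Their proof, the only one of which we are aware, starts from the unbiased risk
estimate of \citet{Stein-1974}. It finds the exact asymptotics, as
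$\|\theta\|\to\infty$, of truncated non-central chi-square expectations, and then
bounds the risk estimate near $w=a$ in each case separately.
Much earlier, \citet{SMR-1972} had shown that the preliminary-test estimator,
which satisfies \ref{ds2} but not \ref{ds1}, is not minimax.

Our proof does not try to locate a point at which the risk exceeds $p$.
It shows instead that $R(\theta,\hat{\theta}_\phi)-p$ has a positive integral over
$\RR^p$. The underlying idea is classical. The excess Bayes risk of an estimator
is its mean squared distance from the Bayes rule, and $X$ is the generalized Bayes
rule for the flat prior. Averaging risk differences over $\theta$ is the basis of the
admissibility arguments of \citet{Blyth-1951} and \citet{Brown-1966,Brown-1971}.
In those arguments the improper prior has to be approximated or truncated, and for
the flat prior the passage to the limit fails in general when $p\geq 3$.
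What we add is the observation that under \ref{ds2} the flat prior can be used
directly, in every dimension, and that this alone settles the question.

Section \ref{sec:int} computes the integral of the risk difference.
Section \ref{sec:ex} lists some estimators covered by \ref{ds2}; it is not used in
the proof. Section \ref{sec:main} deduces non-minimaxity from \ref{ds2} alone,
and ends with a remark showing that the risk exceeds $p$ whenever
$\|\theta\|^2\geq a+p$.

\section{Integral of the risk difference}
\label{sec:int}
Consider an estimator $\hat{\theta}(X)=X+g(X)$, where $g\colon\RR^p\to\RR^p$ satisfies
\begin{enumerate}[label=\textbf{A.\arabic*}, leftmargin=*]
\item\label{a1} $\|g\|$ and $\|g\|^2$ are Lebesgue integrable on $\RR^p$.
\end{enumerate}
The next identity is the flat-prior form of the familiar formula for the excess
Bayes risk.

\begin{thm}\label{thm:int}
Under \ref{a1}, the function $R(\theta,\hat{\theta})-p$ is integrable in $\theta$, and
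\begin{equation}\label{eq:int}
 \int_{\RR^p}\bigl\{R(\theta,\hat{\theta})-p\bigr\}\,\rd\theta
 =\int_{\RR^p}\|g(x)\|^2\,\rd x .
\end{equation}
\end{thm}

\begin{proof}
Write $X=\theta+Z$ with $Z\sim\mathcal{N}_p(0,I_p)$.
Expanding $\|Z+g(\theta+Z)\|^2$ gives
\begin{equation}\label{eq:diff}
 R(\theta,\hat{\theta})-p=\EE\bigl[\|g(\theta+Z)\|^2+2Z^\T g(\theta+Z)\bigr].
\end{equation}
For fixed $Z$, the substitution $x=\theta+Z$ shows that the integral over $\theta$
of the expression in brackets is
\begin{equation*}
 \int_{\RR^p}\|g(x)\|^2\,\rd x+2Z^\T\int_{\RR^p}g(x)\,\rd x .
\end{equation*}
The integral of its absolute value is at most $\int\|g\|^2+2\|Z\|\int\|g\|$,
which has finite expectation by \ref{a1}.
Fubini's theorem therefore applies, and $\EE[Z]=0$ gives \eqref{eq:int}.
\end{proof}

There is no conflict with the Stein effect: the James--Stein estimator has
$\|g(x)\|=(p-2)/\|x\|$, which violates \ref{a1}.

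\section{Examples of debiased shrinkage estimators}
\label{sec:ex}
Let $\lambda>0$ and $t_+=\max(t,0)$.
The motivating examples of \citet{MT-2023} are the SCAD rule of \citet{Fan-Li-2001}
and the MCP rule of \citet{Zhang-2010}, whose shrinkage factors can be written as
\begin{align*}
 \phi_{\mathrm{SCAD}}(w)
 &=\min\left\{w,\ \lambda\sqrt{w},\ \frac{(\alpha\lambda\sqrt{w}-w)_+}{\alpha-2}\right\},
 &&\alpha>2,\\
 \phi_{\mathrm{MCP}}(w)
 &=\min\left\{w,\ \frac{(\alpha\lambda\sqrt{w}-w)_+}{\alpha-1}\right\},
 &&\alpha>1.
\end{align*}
Both satisfy \ref{ds1} and \ref{ds2} with $a=\alpha^2\lambda^2$, and both belong to
\ref{ca1}.

Condition \ref{ds2} by itself allows more. The preliminary-test, or hard
thresholding, factor $\phi(w)=wI_{[0,a)}(w)$ jumps at $a$ and so violates \ref{ds1}.
The factor equal to $w\exp\{-1/(a-w)\}$ on $[0,a)$ and to $0$ on $[a,\infty)$
satisfies \ref{ds1} and \ref{ds2} but belongs to neither case, because
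$\phi'(w)\to 0$ and $(a-w)\phi'(w)/\phi(w)\to-\infty$ as $w\nearrow a$.
The next section treats all of these at once.

\section{Main result}
\label{sec:main}
Assume \ref{ds2}. By \eqref{eq:class}, $\hat{\theta}_\phi(X)=X+g(X)$ with
\begin{equation}\label{eq:g}
 g(x)=-\frac{\phi(\|x\|^2)}{\|x\|^2}\,x \quad (x\neq 0),\qquad g(0)=0 .
\end{equation}
Here $0<\|g(x)\|\leq\|x\|<\sqrt{a}$ if $0<\|x\|^2<a$, and $g(x)=0$ otherwise.
Thus \ref{a1} holds, and Theorem \ref{thm:int} yields
\begin{equation*}
 \int_{\RR^p}\bigl\{R(\theta,\hat{\theta}_\phi)-p\bigr\}\,\rd\theta
 =\int_{\|x\|^2<a}\|g(x)\|^2\,\rd x>0 .
\end{equation*}
Hence $R(\theta,\hat{\theta}_\phi)>p$ for some $\theta$, whereas the maximum risk of
$X$ is $p$. This completes the proof of our main result.

\begin{thm}\label{thm:main}
For every $p\geq 1$ and every $\phi$ satisfying \ref{ds2}, the estimator
$\hat{\theta}_\phi$ is not minimax. In particular, this is so when \ref{ds1} and
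either \ref{ca1} or \ref{ca2} hold as well, which is Theorem 4.1 of \citet{MT-2023}.
\end{thm}

\begin{remark}
The argument of \citet{MT-2023} also shows that the risk exceeds $p$ for all
sufficiently large $\|\theta\|$, although their theorem does not say so.
We do not rederive their asymptotic formula, but this consequence of it has a short
proof with an explicit threshold: under \ref{ds2},
\begin{equation}\label{eq:tail}
 R(\theta,\hat{\theta}_\phi)>p\quad\text{whenever}\quad\|\theta\|^2\geq a+p .
\end{equation}
In particular, $\hat{\theta}_\phi$ is not even tail minimax in the sense of
\citet{Berger-1976}.

Fix such a $\theta$ and put $h(x)=\exp(\theta^\T x+\|x\|^2/2)$.
Since $\nabla h(x)=(\theta+x)h(x)$,
\begin{equation*}
 \operatorname{div}\{(\theta-x)h(x)\}=\bigl(\|\theta\|^2-\|x\|^2-p\bigr)h(x)>0
 \quad\text{for }\|x\|^2<a .
\end{equation*}
The divergence theorem on the ball of radius $r$ then gives
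\begin{equation}\label{eq:flux}
 \int_{\|x\|=r}x^\T(\theta-x)h(x)\,\sigma(\rd x)>0\quad\text{for }0<r<\sqrt{a},
\end{equation}
where $\sigma$ is surface measure (counting measure if $p=1$).
On the sphere $\|x\|=r$, the density of $X$ equals $k(r)h(x)$ with
$k(r)=(2\pi)^{-p/2}\exp(-r^2-\|\theta\|^2/2)$.
Multiply \eqref{eq:flux} by $k(r)\phi(r^2)/r^2$ and integrate over $0<r<\sqrt{a}$.
With $g$ as in \eqref{eq:g}, the result is $\EE[(X-\theta)^\T g(X)]>0$.
Both terms on the right of \eqref{eq:diff} thus have positive expectation, and
\eqref{eq:tail} follows.

Comparing risks sphere by sphere is a standard device; see, for example,
\citet{Marchand-Perron-2001}. For $p\geq2$, inequality \eqref{eq:flux} can also be
deduced from the bound
$I_{p/2}(s)/I_{p/2-1}(s)\geq s/\{p/2+(s^2+p^2/4)^{1/2}\}$, $s>0$,
for modified Bessel functions, due to \citet{Amos-1974}.
\end{remark}

\end{document}
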